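# Constraints Hidden from the Asymptotic KKT Conditions: Limits of AKKT Regularity in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgens, Kanzow, Mehlitz, and Wachsmuth introduced three notions of asymptotic KKT (AKKT) regularity. They proved that these are constraint qualifications in reflexive spaces under a weak closedness assumption and for weakly sequentially lower semicontinuous objectives. We show that reflexivity and weak closedness are both indispensable, even for the strongest notion, a linear objective, and one scalar constraint. Without weak closedness, AKKT regularity is a constraint qualification exactly in finite-dimensional spaces. With it, the same is true exactly in reflexive spaces. We also study constraint systems without abstract constraints which are AKKT regular at every feasible point although all their multiplier cones are trivial. In an infinite-dimensional space with separable dual, the nonempty proper feasible sets of such systems are, up to a homeomorphism of the space, exactly the Z-sets of infinite-dimensional topology. This holds for each of the three notions. The homeomorphism is unnecessary for sets with a $C^1$ version of the Z-property, but it cannot be omitted in general.

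**Key words.** Asymptotic KKT Regularity, Constraint Qualifications, Optimization in Banach Spaces, Reflexivity, Z-Sets

**AMS subject classifications.** 49K27, 90C48, 46B10, 57N20

## 1. Introduction

This paper is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in C,\quad G(x)\in K. \tag{P}$$

The maps $f\colon X\to\mathbb R$ and $G\colon X\to Y$ between real Banach spaces are of class $C^1$, and the sets $C$ and $K$ are nonempty, closed, and convex. We write $\mathcal F$ for the feasible set.

For nonlinear programs in $\mathbb R^n$, every local minimizer is a limit of points which satisfy the KKT conditions up to a vanishing error. The weakest condition which turns all such limits into KKT points was identified in [2]. Börgens, Kanzow, Mehlitz, and Wachsmuth [5] carried this condition over to (P), where it splits into s-, sw-, and w-AKKT regularity. A recent version for continuous-time programs can be found in [16].

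To show that AKKT regularity is a constraint qualification (CQ), the authors of [5] assume that $X$ is reflexive and that

$$x^k\in C,\quad x^k\rightharpoonup x,\quad d_K(G(x^k))\to0\qquad\Longrightarrow\qquad G(x)\in K. \tag{1.1}$$

Their results on the CQs of Abadie and Guignard use both hypotheses as well. Robinson's CQ needs neither, so one may hope that they can be removed. The counterexample in [5, Ex. 3.6] does not exclude this. Its multiplier cone is not closed, and hence its minimizer is not AKKT regular.

Our aim is to determine how far these results can be extended. We prove the following.

- On **every infinite-dimensional** Banach space, there is a problem with a linear objective and one $C^1$ equation which has a w-AKKT regular global minimizer that is not a KKT point. On **every nonreflexive** space, the constraint function can be chosen convex, smooth, and completely continuous, so that (1.1) holds (Theorem 4.2).
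- Suppose that $X$ is infinite-dimensional with separable dual and that $C=X$. Consider systems which are AKKT regular and have a trivial multiplier cone at *every* feasible point. Up to a homeomorphism of $X$, their nonempty proper feasible sets are **exactly the Z-sets** (Theorem 5.3). No homeomorphism is needed for compact sets, for graphs of continuous control-to-state maps with infinite-dimensional state space, or for the complementarity set in $L^2$ (Example 3.3).

Let us comment on related work. Kruger and Mehlitz [14] derive approximate stationarity from a relative lower semicontinuity property, which takes the place of reflexivity and (1.1). Fuzzy multiplier rules as in [6] need no weak closedness, but they only place the error in a prescribed weak\* neighborhood, without a norm bound. They are therefore consistent with our examples. Smooth functions with unexpectedly few gradient directions are known from the failure of Rolle's theorem, see [3, 17]. Here, we have to prescribe the zero set and exclude all nonzero weak\* limits of rescaled gradients along it.

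The topological part combines three known techniques: the pseudo-gradient flows of [7], the extension over skeleta used for negligible sets in [10], and the idea of testing a closed set of obstructions at a point with an exterior normal, which we borrow from microlocal sheaf theory [13].

Section 2 collects the tools we need. The main construction is given in Section 3, and Section 4 characterizes the spaces in which AKKT regularity is a CQ. Section 5 contains the topological classification. Section 6 summarizes the results and states what remains open.

## 2. Preliminaries

We write $B_r(x)$ for a closed ball and $d_S$ for the distance to a set $S$. The arrows $\rightharpoonup$ and $\rightharpoonup^*$ denote weak and weak\* convergence. A map is *completely continuous* if it takes weakly convergent sequences to norm convergent ones. The Fréchet normal cone $\widehat{\mathcal N}_S(\bar x)$ consists of all $v\in X^*$ with $\langle v,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in S$.

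Following [5], we set

$$\mathcal M(x,r):=\{G'(x)^*\lambda+\mu \mid \lambda\in Y^*,\ \mu\in\mathcal N_C(x),\ \langle\lambda,y-G(x)\rangle\le r\ \ \forall y\in K\}.$$

A point $\bar x\in\mathcal F$ is a KKT point if and only if $-f'(\bar x)$ lies in the *multiplier cone* $\mathcal M(\bar x,0)$. It is *s-AKKT regular* if

$$x^k\to\bar x,\quad r^k\searrow0,\quad v^k\in\mathcal M(x^k,r^k),\quad v^k\to v \tag{2.1}$$

implies $v\in\mathcal M(\bar x,0)$. Allowing $v^k\rightharpoonup^*v$ gives *sw-AKKT regularity*. Allowing $x^k\rightharpoonup\bar x$ as well gives *w-AKKT regularity*, the strongest of the three notions. We denote by $\overline{\mathcal M}(\bar x)$ the set of all limits $v$ in (2.1).

**Proposition 2.1** ([5, Prop. 3.3, Thm. 4.6])**.** *Let $X$ be reflexive, let $f$ be weakly sequentially lower semicontinuous, and let (1.1) hold. Then every s-AKKT regular local minimizer of (P) is a KKT point.*

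We use two notions of smallness.

**Definition 2.2.** Let $F\subset X$ be closed.

(a) $F$ is a *Z-set* if, for every $n$, each continuous map $[0,1]^n\to X$ is a uniform limit of continuous maps with values in $X\setminus F$.

(b) $F$ is *$C^1$-negligible* if the following holds for every $n$, every $C^1$ map $\varphi\colon\mathbb R^n\to X$, and every compact $Q\subset\mathbb R^n$. There are compactly supported $C^1$ maps $h\colon\mathbb R^n\to X$ of arbitrarily small $C^1$ norm with $(\varphi+h)(Q)\cap F=\emptyset$.

Homeomorphisms preserve Z-sets. We will also need the following classical results.

**Proposition 2.3.**

(a) *If $X^*$ is separable, then $X$ has an equivalent norm for which $d_E$ is $C^1$ on $X\setminus E$ for every closed subspace $E$.*

(b) *If $X$ is not reflexive, there are sequences $\{e_m\}$ and $\{a_n\}$ in the unit balls of $X$ and $X^*$ such that $\langle a_n,e_m\rangle=\frac12$ for $n\le m$ and $\langle a_n,e_m\rangle=0$ for $n>m$.*

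(c) *If $X$ is an Asplund space, for instance if $X^*$ is separable, and $S\subsetneq X$ is nonempty and closed, then the points with $\widehat{\mathcal N}_S(x)\ne\{0\}$ are dense in the boundary of $S$.*

(d) *All separable infinite-dimensional Banach spaces are homeomorphic. In such a space, every homeomorphism between two Z-sets extends to a homeomorphism of the space.*

For (a), take a norm whose dual norm is locally uniformly rotund. This property passes to $(X/E)^*=E^\perp$ and makes the quotient norm $C^1$ away from zero, see [9, Ch. II]. Statement (b) is due to James [12], and (c) is [15, Cor. 2.21]. Statement (d) consists of the theorems of Kadec and of Anderson [1], see [4].

Since $d_E$ is a seminorm which vanishes on $E$, its derivative satisfies

$$d_E'(x)\in E^\perp,\qquad \|d_E'(x)\|\le1,\qquad \langle d_E'(x),x\rangle=d_E(x). \tag{2.2}$$

## 3. Hidden Constraints

In this section, we construct constraints which contribute nothing to the asymptotic KKT conditions.

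**Definition 3.1.** A $C^1$ function $g\colon X\to[0,\infty)$ *hides* a set $F$ if $g^{-1}(0)=F$ and

$$x^k\rightharpoonup\bar x\in F,\quad \lambda^k\in\mathbb R,\quad \lambda^kg'(x^k)\rightharpoonup^*v\qquad\Longrightarrow\qquad v=0. \tag{3.1}$$

Consider (P) with $C=X$, $G=g$, and $K=\{0\}$ or $K=(-\infty,0]$. Then $\mathcal M(x,r)\subset\mathbb R\,g'(x)$, and $g'$ vanishes on $F$. Hence every feasible point is w-AKKT regular and has the multiplier cone $\{0\}$. For a nonzero linear objective, no feasible point is a KKT point, or even a w-AKKT point in the sense of [5].

**Proposition 3.2.** *Let $X^*$ be separable, and let $F\subset X$ be nonempty, closed, and disjoint from some dense affine subspace. Then some function $g$ hides $F$. If $X$ is a Hilbert space, $g$ can be chosen of class $C^\infty$ with bounded derivatives of every order.*

The function will be a sum of bumps on tubes around finite-dimensional subspaces. The tubes are thin near $F$ and widen away from it. The main point is that the gradients of different tubes cannot cancel too much.

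*Proof.* We use the norm from Proposition 2.3 (a), or the given norm in the Hilbert case. After a translation, there are finite-dimensional subspaces $X_1\subset X_2\subset\dots$ whose union is dense and disjoint from $F$. Put $d_n:=d_{X_n}$, so that $d_n(x)\to0$ for each $x$. Fix a nonincreasing $\tau\in C^\infty(\mathbb R)$ with

$$\tau=1\text{ on }(-\infty,\tfrac12],\qquad \tau>0\text{ on }(-\infty,1),\qquad \tau=0\text{ on }[1,\infty).$$

*Step 1: Definition of $g$.* Choose countably many closed balls $B_{r_j}(z_j)$ which miss $F$ and whose interiors cover $X\setminus F$. Set

$$\beta(x):=\sum_j\varepsilon_j\,\tau(\|x-z_j\|/r_j),\qquad 0<\varepsilon_j\le2^{-j}\min(1,r_j).$$

Then $\beta\colon X\to[0,1]$ is $C^1$ with bounded derivative, and $\beta^{-1}(0)=F$. Closed balls are weakly closed, so a sequence with weak limit in $F$ eventually stays outside each of these balls. Therefore,

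$$x^k\rightharpoonup\bar x\in F\quad\Longrightarrow\quad \beta(x^k)\to0,\quad\|\beta'(x^k)\|\to0. \tag{3.2}$$

Closed bounded subsets of $X_n$ are compact and miss $F$. Thus there is a nonincreasing sequence $\rho_n\in(0,4^{-n}]$ such that the closed convex sets

$$A_n:=\{x\mid \|x\|\le2n,\ d_n(x)\le2\rho_n\}$$

miss $F$. Define

$$R_n(x):=\rho_n+\beta(x)^2,\qquad g_n(x):=\tau\Big(\frac{\|x\|}{2n}\Big)\,\tau\Big(\frac{d_n(x)}{R_n(x)}\Big),\qquad g:=\sum_n\theta_ng_n.$$

Each $g_n$ is bounded and $C^1$ with bounded derivative, so $g$ is $C^1$ for sufficiently small $\theta_n>0$. In a Hilbert space, sufficiently small $\varepsilon_j$ and then $\theta_n$ make all derivatives of both series converge uniformly and boundedly.

Every $g_n$ vanishes on $F$. If $x\notin F$, then $R_n(x)\ge\beta(x)^2>0$, and so $g_n(x)=1$ for large $n$. Hence $g^{-1}(0)=F$.

*Step 2: A bound on cancellation.* Fix $x\notin F$ and omit this argument from the notation. Let $\mu_n\ge0$ be numbers with

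$$\mu_n>0\quad\Longrightarrow\quad R_n/2<d_n<R_n. \tag{3.3}$$

Only finitely many of them are positive. We claim that $p:=\sum_{\mu_n>0}\mu_nd_n'(x)$ satisfies

$$\beta\sum_n\mu_n\le5\|p\|. \tag{3.4}$$

Put $s_m:=\sum_{n\le m}\mu_n$ and $s_0:=0$. Suppose that $\mu_m>0$, and let $y\in X_m$ be a nearest point to $x$. Evaluating $p$ at $x-y$ and using (2.2), we obtain

$$\sum_{n\ge m}\mu_nd_n\le d_m\,(\|p\|+s_{m-1}). \tag{3.5}$$

In particular, $\mu_m\le\|p\|+s_{m-1}$. This is also true if $\mu_m=0$, so induction gives $\|p\|+s_m\le2^m\|p\|$ for all $m$.

Let $N\ge1$ be the least index with $\rho_N\le\beta^2$. Then $2^{N-1}\beta\le1$. This follows from $\beta\le1$ if $N=1$, and from $\beta^2<\rho_{N-1}\le4^{1-N}$ otherwise. Every $n\ge N$ with $\mu_n>0$ satisfies $\beta^2/2<d_n<2\beta^2$. Applying (3.5) to the least such index, if there is one, yields

$$\sum_{n\ge N}\mu_n\le4(\|p\|+s_{N-1}).$$

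Consequently, $\sum_n\mu_n\le5\cdot2^{N-1}\|p\|$, which proves (3.4).

*Step 3: Verification of (3.1).* Let $x^k\rightharpoonup\bar x\in F$ and $\lambda^kg'(x^k)\rightharpoonup^*v$. Since $g'=0$ on $F$, we may assume that $x^k\notin F$ for all $k$.

For fixed $n$ and large $k$, we have $x^k\notin A_n$ and $\beta(x^k)^2<\rho_n$, so that $g_n$ vanishes near $x^k$. Thus there are indices $n_k\to\infty$ such that $g_n$ vanishes near $x^k$ for all $n\le n_k$. As $\{x^k\}$ is bounded, the first factor of $g_n$ equals $1$ near $x^k$ for all $n>n_k$ once $k$ is large.

For such $k$, put $\mu_n:=0$ for $n\le n_k$ and

$$\mu_n:=-\frac{\theta_n}{R_n(x^k)}\,\tau'\Big(\frac{d_n(x^k)}{R_n(x^k)}\Big)\qquad\text{for }n>n_k.$$

These numbers satisfy (3.3). The associated functional $p^k$ lies in $X_{n_k}^\perp$, and

$$g'(x^k)=-p^k+2\beta(x^k)\Big(\sum_n\mu_n\frac{d_n(x^k)}{R_n(x^k)}\Big)\beta'(x^k).$$

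By (3.3) and (3.4),

$$\|g'(x^k)+p^k\|\le10\,\|\beta'(x^k)\|\,\|p^k\|.$$

The sequence $\{\lambda^kg'(x^k)\}$ is bounded. In view of (3.2), so is $\{\lambda^kp^k\}$, and $\lambda^kg'(x^k)+\lambda^kp^k\to0$. Hence $\lambda^kp^k\rightharpoonup^*-v$. It follows that $v$ vanishes on every $X_n$, and therefore $v=0$. ∎

The hypothesis covers many feasible sets of practical interest.

**Example 3.3.** Let $X$ be infinite-dimensional with separable dual. Choose increasing finite-dimensional subspaces $X_n$ with dense union $D$, and put $Q_n:=X_n\cap B_n(0)$. Let $F$ be closed, and suppose that each of the closed sets $F+Q_n$ has empty interior. Baire's theorem then provides $c\notin F+D$, so $F$ misses $c+D$. This applies to:

(a) compact sets;

(b) closed subspaces of infinite codimension;

(c) the graph of a continuous map $S\colon U\to W$, where $X=U\times W$ and $\dim W=\infty$. Indeed, the section of $F+Q_n$ over $u\in U$ is the compact set $\{S(u-a)+b\mid(a,b)\in Q_n\}$.

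All nonempty closed subsets of these sets can therefore be hidden. The same is true for the nonnegative cone in $L^2(0,1)$, which misses $c+L^\infty(0,1)$ for $c(t):=-t^{-1/4}$. Likewise, it is true for the complementarity set $\{(u,w)\in L^2(0,1)^2\mid u,w\ge0,\ uw=0\}$. ◊

Next, we give a sufficient condition which does not refer to affine subspaces.

**Theorem 3.4.** *If $X^*$ is separable, then every nonempty $C^1$-negligible set $F\subset X$ is hidden by some function.*

*Proof.* Choose increasing finite-dimensional subspaces $X_n$ with dense union, bounded projections $\pi_n$ onto $X_n$, and put $Q_n:=X_n\cap B_n(0)$. Starting from the identity $\Phi_0$, Definition 2.2 (b) provides compactly supported $C^1$ maps $h_n\colon X_n\to X$ such that

$$\Phi_n:=\Phi_{n-1}+h_n\circ\pi_n\quad\text{satisfies}\quad \eta_n:=\operatorname{dist}(\Phi_n(Q_n),F)>0.$$

We choose $h_n$ so small that $h_n\circ\pi_n$ and its derivative are bounded by $2^{-n-1}\min(1,\eta_1,\dots,\eta_{n-1})$.

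The sum $H:=\sum_nh_n\circ\pi_n$ satisfies $\|H'\|\le\frac12$. Thus $\Phi(z):=z+H(z)$ is a $C^1$ diffeomorphism of $X$. Moreover, $\Phi(Q_n)$ misses $F$ for each $n$. Hence $\Phi^{-1}(F)$ misses $\bigcup_nX_n$, and Proposition 3.2 yields a function $\tilde g$ which hides it. We show that $g:=\tilde g\circ\Phi^{-1}$ hides $F$.

By uniform convergence, $H$ and $H'$ are completely continuous, and $H(X)$ is relatively compact. Let $x^k\rightharpoonup\bar x\in F$ and $\lambda^kg'(x^k)\rightharpoonup^*v$. Along a sub-sequence, $z^k:=\Phi^{-1}(x^k)=x^k-H(z^k)$ converges weakly to some $\bar z$, and $\Phi(\bar z)=\bar x$. Then

$$\lambda^k\tilde g'(z^k)=\Phi'(z^k)^*\lambda^kg'(x^k)\rightharpoonup^*\Phi'(\bar z)^*v.$$

Since $\tilde g$ hides $\Phi^{-1}(F)$, this limit is zero, and so $v=0$. ∎

## 4. AKKT Regularity as a Constraint Qualification

We now show that neither reflexivity nor (1.1) can be removed from Proposition 2.1. In a nonreflexive space, even convex data suffice for a counterexample.

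**Proposition 4.1.** *Let $X$ be nonreflexive and $\ell\in X^*$. Then there is a convex $C^\infty$ function $g\colon X\to[0,\infty)$ such that $g$ and $g'$ are completely continuous,*

$$0\in g^{-1}(0)\subset\ker\ell,$$

*and $0$ is w-AKKT regular for the constraint $g(x)=0$.*

*Proof.* Take $\{e_m\}$ and $\{a_n\}$ from Proposition 2.3 (b). We call $\{h_k\}$ a sequence of *tail averages* of $\{a_n\}$ if each $h_k$ is a finite or infinite convex combination of the $a_n$ with $n\ge k$.

If some sequence of tail averages has a weak\* limit $a$, put $u_n:=h_n-a$. Otherwise, let $a$ be a weak\* cluster point of $\{a_n\}$ and put $u_n:=a_n-a$. In both cases, $\langle a,e_m\rangle=0$ for all $m$, and the following properties hold:

1. $\|u_n\|\le2$ and $\lim_m\langle u_n,e_m\rangle=\frac12$ for each $n$.
2. $\liminf_n\langle u_n,x\rangle\le0$ for each $x\in X$.
3. No sequence of tail averages of $\{u_n\}$ has a nonzero weak\* limit.

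Let $\chi(s):=\int_0^se^{-1/t}\,dt$ for $s>0$ and $\chi(s):=0$ otherwise. This function is smooth, convex, and nondecreasing. Define

$$g(x):=\sum_n2^{-n}\chi\Big(\langle\ell,x\rangle^2-\langle u_n,x\rangle-\frac1n\Big).$$

The series converges with all its derivatives uniformly on bounded sets. Each term is convex and depends on two functionals only. This gives the asserted convexity, smoothness, and complete continuity. Clearly $g(0)=0$, and property 2 shows that $g(x)=0$ implies $\langle\ell,x\rangle=0$.

We have

$$g'(x)=\sum_n\mu_n(x)\,\big(2\langle\ell,x\rangle\ell-u_n\big)$$

with summable coefficients $\mu_n(x)\ge0$, each of which vanishes on a weak neighborhood of $0$. Suppose that $x^k\rightharpoonup0$ and $\lambda^kg'(x^k)\rightharpoonup^*v\ne0$. Along a subsequence, we can write

$$\lambda^kg'(x^k)=\alpha_k\big(2\langle\ell,x^k\rangle\ell-w_k\big),$$

where $\alpha_k\in\mathbb R$ and $\{w_k\}$ is a sequence of tail averages of $\{u_n\}$. Property 1 gives $\|w_k\|\ge\frac12$. Since $\langle\ell,x^k\rangle\to0$, the sequence $\{\alpha_k\}$ is bounded. Along a further subsequence, it converges to some $\alpha$, which is nonzero because $v\neq0$. Then $w_k\rightharpoonup^*-v/\alpha$, contradicting property 3. ∎

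**Theorem 4.2.** *For a Banach space $X$, consider the following statements about problems (P) posed on $X$.*

(S) *Every s-AKKT regular local minimizer is a KKT point.*

(W) *If $f\in X^*$, $C=X$, $Y=\mathbb R$, and $K=\{0\}$, then every w-AKKT regular global minimizer is a KKT point.*

*Then the following assertions hold.*

(a) *Each of (S) and (W) is equivalent to $\dim X<\infty$.*

(b) *Restrict (S) to problems with (1.1) and weakly sequentially lower semicontinuous $f$. Restrict (W) to convex $C^\infty$ functions $G$ for which $G$ and $G'$ are completely continuous. Then each statement is equivalent to the reflexivity of $X$.*

*Proof.* In both parts, (S) implies (W), and the condition on $X$ implies (S) by Proposition 2.1.

If $X$ is not reflexive, take any $f=\ell\ne0$ and let $G$ be the function from Proposition 4.1. The objective vanishes on $\mathcal F$, so $0$ is a w-AKKT regular global minimizer. As $G'(0)=0$, it is not a KKT point. This proves (b), and it proves (a) for nonreflexive spaces.

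Now let $X$ be reflexive and infinite-dimensional. Choose a closed, separable, infinite-dimensional subspace $E\subset X^*$, and let $E^\circ\subset X$ be its annihilator. The dual of $X/E^\circ$ is $E$. By Example 3.3 (a), some function $g$ hides $\{0\}$ in $X/E^\circ$. Set $G:=g\circ\pi$, where $\pi$ is the quotient map.

If $x^k\rightharpoonup0$ and $\lambda^kG'(x^k)$ converges weakly\*, then so does $\lambda^kg'(\pi x^k)$, because $\pi$ is onto. By (3.1), both limits vanish. Hence $0$ is w-AKKT regular. Any nonzero $f\in E$ vanishes on $\mathcal F=E^\circ$, and $G'(0)=0$. Thus (W) fails. ∎

If an abstract constraint is admitted, a single quadratic equation already causes this failure.

**Example 4.3.** Let $g$ be a smooth function which hides $\{0\}$ in $\ell^2$, scaled so that $\|g''\|\le2$. On $X:=\ell^2\times\mathbb R$, consider

$$C:=\{(x,s)\mid s\ge g(x)+\|x\|^2\},\qquad G(x,s):=s-\|x\|^2,\qquad K:=\{0\}.$$

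The set $C$ is closed and convex. The origin is the only feasible point, and its multiplier cone is $\{0\}\times\mathbb R$. Every element of $\mathcal M((x,s),r)$ has the form

$$\alpha(-2x,1)+\mu(g'(x),0),\qquad\alpha,\mu\in\mathbb R.$$

Suppose that such elements converge weakly while $x^k\rightharpoonup0$. Then $\{\alpha^k\}$ converges, and (3.1) places the limit in $\{0\}\times\mathbb R$. So the origin is w-AKKT regular. Nevertheless, it is not a KKT point for $f(x,s):=x_1$. ◊

## 5. The Topology of Hidden Sets

We turn to the question of how large a hidden set can be. Throughout this section, $C=X$, whereas $Y$, $K$, and $G$ are arbitrary. Observe that $\overline{\mathcal M}(\bar x)=\{0\}$ holds if and only if $\bar x$ is s-AKKT regular and has a trivial multiplier cone.

Our first step converts a missing asymptotic multiplier into a flow on the infeasible set.

**Lemma 5.1.** *Let $\bar x\in\mathcal F$ and $v\in X^*$ with $-v\notin\overline{\mathcal M}(\bar x)$. Then there are $\delta,L>0$ and a continuous map*

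$$\gamma\colon(B_\delta(\bar x)\setminus\mathcal F)\times[0,\delta]\to X\setminus\mathcal F$$

*which is $C^1$ in its second argument and satisfies*

$$\gamma(x,0)=x,\qquad\|\partial_t\gamma\|\le L,\qquad\langle v,\partial_t\gamma\rangle\ge1.$$

*Proof.* There is $\kappa>0$ such that $\|v+p\|\ge\kappa$ whenever $\|x-\bar x\|<\kappa$ and $p\in\mathcal M(x,0)$. Put $L:=2/\kappa$ and $\Omega:=\operatorname{int}B_\kappa(\bar x)\setminus\mathcal F$.

The function $\omega:=d_K\circ G$ is locally Lipschitz and has the zero set $\mathcal F$. By the chain rule [8, Thm. 2.3.10], its Clarke subdifferential satisfies

$$\partial\omega(x)\subset G'(x)^*\partial d_K(G(x))\subset\mathcal M(x,0).$$

For $x\in\Omega$, let $A\subset X^*\times\mathbb R$ be the convex hull of $(v,-1)$ and $\partial\omega(x)\times\{\omega(x)\}$. This set is weak\* compact. Since $\mathcal M(x,0)$ is a cone, every element $(q,a)=t(v,-1)+(1-t)(p,\omega(x))$ of $A$ obeys

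$$L\|q\|+a\ge t+(1-t)\omega(x)>0.$$

The minimax theorem [11] gives

$$\sup_{\|d\|\le L}\ \min_{(q,a)\in A}\big(\langle q,d\rangle+a\big)=\min_{(q,a)\in A}\big(L\|q\|+a\big)>0.$$

Hence there is $d\in X$ with

$$\|d\|\le L,\qquad\langle v,d\rangle>1,\qquad\omega^\circ(x;-d)<\omega(x), \tag{5.1}$$

where $\omega^\circ$ is Clarke's directional derivative. These conditions are convex in $d$. By upper semicontinuity of $\omega^\circ$, they persist near $x$. A locally Lipschitz partition of unity thus yields a locally Lipschitz vector field $d(\cdot)$ which satisfies (5.1) on all of $\Omega$.

Let $\gamma$ be its flow. Along each trajectory, $\frac{d}{dt}\omega\ge-\omega$ holds almost everywhere, so $\omega(\gamma(x,t))\ge e^{-t}\omega(x)$. For $\delta:=\kappa/(2+2L)$, trajectories starting in $B_\delta(\bar x)\setminus\mathcal F$ stay in $B_{\kappa/2}(\bar x)$ up to time $\delta$. If such a trajectory ceased to exist by that time, it would have a limit in $\Omega$, which is impossible. Continuity of $\gamma$ follows from continuous dependence on initial data. ∎

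**Proposition 5.2.** *Let $X$ be an Asplund space, let $\mathcal F\ne X$, and assume that $\overline{\mathcal M}(\bar x)=\{0\}$ for all $\bar x\in\mathcal F$. Then $\mathcal F$ is a Z-set.*

*Proof. Step 1: Moving away from a closed set.* Let $S\subset X$ be closed, let $\bar x\in S\cap\mathcal F$ and $0\ne v\in\widehat{\mathcal N}_S(\bar x)$, and let $B$ be an open neighborhood of $\bar x$. We claim that there are an open ball $O\subset B$ around $\bar x$ and an open convex set $O'\subset B\setminus S$ such that $O\setminus\mathcal F$ can be deformed into $O'\setminus\mathcal F$ within $B\setminus\mathcal F$.

Apply Lemma 5.1. For small $t\in(0,\delta]$, we have $B_{2Lt}(\bar x)\subset B$, and

$$O':=\{y\mid\|y-\bar x\|<2Lt,\ \langle v,y-\bar x\rangle>t/2\}$$

misses $S$. Let $O$ have the radius $\min\{\delta,Lt,t/(2\|v\|)\}$. Then the flow up to time $t$ is the required deformation.

*Step 2: $X\setminus\mathcal F$ is dense.* Otherwise, $S:=\operatorname{cl}(X\setminus\mathcal F)$ has a boundary point with a nonzero Fréchet normal, by Proposition 2.3 (c). This point belongs to $\mathcal F$. Step 1 moves nearby infeasible points to infeasible points outside $S$, a contradiction.

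*Step 3: Extension over skeleta.* We will prove the following statement for all $k\ge0$.

> $(H_k)$ For each open convex $B\subset X$ and each $0\le j<k$, every continuous map $\mathbb S^j\to B\setminus\mathcal F$ is null-homotopic in $B\setminus\mathcal F$.

First, we record a consequence of $(H_k)$. Let $\varphi$ be a continuous map from a finite simplicial complex to $X$, and let $\varepsilon>0$. For each simplex $\sigma$, put

$$V_\sigma:=\operatorname{conv}\varphi(\sigma)+\operatorname{int}B_\varepsilon(0).$$

Then there is a continuous map $\psi$ on the $k$-skeleton which satisfies $\psi(\sigma)\subset V_\sigma\setminus\mathcal F$ and agrees with $\varphi$ on those of its simplices whose image under $\varphi$ misses $\mathcal F$. Indeed, Step 2 handles the remaining vertices. The statement $(H_k)$ then extends $\psi$ over the remaining simplices in the order of their dimension.

*Step 4: Induction.* The statement $(H_0)$ is void. Assume $(H_k)$, and fix an open convex set $B$. Call an open set $O\subset B$ *trivial* if every continuous map $\mathbb S^k\to O\setminus\mathcal F$ is null-homotopic in $B\setminus\mathcal F$. Let $S_0$ consist of the points of $B$ without a trivial neighborhood. This set is closed in $B$ and contained in $\mathcal F$.

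We first show that every open convex set $O\subset B\setminus S_0$ is trivial. Extend a given map $\mathbb S^k\to O\setminus\mathcal F$ to a map $\varphi$ from the $(k+1)$-ball into $O$. Its compact image is covered by trivial sets. For a fine triangulation and small $\varepsilon$, each $V_\sigma$ therefore lies in a trivial set. The map $\psi$ from Step 3 agrees with $\varphi$ on $\mathbb S^k$. By triviality, it extends over each $(k+1)$-simplex with values in $B\setminus\mathcal F$. So $O$ is trivial.

Suppose that $S_0\ne\emptyset$. By Step 2, $S:=\operatorname{cl}S_0$ has empty interior. Proposition 2.3 (c) gives a point $\bar x\in S\cap B=S_0$ with a nonzero Fréchet normal. Take $O$ and $O'$ from Step 1. We have just seen that $O'$ is trivial, and the deformation shows that $O$ is trivial as well. This contradicts $\bar x\in S_0$.

Hence $S_0=\emptyset$. Thus $B$ itself is trivial, and $(H_{k+1})$ follows.

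Finally, apply Step 3 with $k=n$ to a map on $[0,1]^n$. Fine triangulations and small $\varepsilon$ make the diameters of all $V_\sigma$ arbitrarily small. This gives the required uniform approximation. ∎

Together with Section 3, this yields a classification which is the same for the weakest and the strongest notion of AKKT regularity.

**Theorem 5.3.** *Let $X$ be infinite-dimensional with separable dual, and let $F\subsetneq X$ be nonempty and closed. The following statements are equivalent.*

(a) *$F$ is a Z-set.*

(b) *Some homeomorphism of $X$ maps $F$ onto the zero set of a nonnegative $C^1$ function $g$ such that all feasible points of $g(x)=0$ are w-AKKT regular.*

(c) *Some homeomorphism of $X$ maps $F$ onto the feasible set of a system $G(x)\in K$, with $C=X$, all of whose feasible points are s-AKKT regular and have the multiplier cone $\{0\}$.*

*Proof.* Clearly, (b) implies (c), and (c) implies (a) by Proposition 5.2.

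Assume (a). Choose a closed subspace $E\subset X$ of infinite dimension and infinite codimension, such as the closed span of every second vector of a basic sequence. By Proposition 2.3 (d), $E$ is homeomorphic to $X$. Hence $F$ is homeomorphic to a closed set $\tilde F\subset E$. By Example 3.3 (b), some function hides $\tilde F$. In particular, $\tilde F$ is a Z-set, by Proposition 5.2. Using Proposition 2.3 (d) again, we extend the homeomorphism $F\to\tilde F$ to $X$. ∎

Our last example shows that the homeomorphism in Theorem 5.3 is needed.

**Example 5.4.** Let $X=\ell^2$ have coordinates $x_0,x_1,\dots$, and let $e_0$ be the first unit vector. Put

$$\varepsilon_k:=1/k!,\qquad I_k:=\{s\in\mathbb R\mid\operatorname{dist}(s,\varepsilon_k\mathbb Z)\le\varepsilon_k/4\},$$

$$F:=\{x\in\ell^2\mid x_0+x_k/k\in I_k\ \ \forall k\ge1\}.$$

We first show that this closed set is a Z-set. On each component of $I_{k+1}$, let $\sigma_k$ be constant and equal to a point of $\varepsilon_k(\mathbb Z+\frac12)$ nearest to the center of that component. Extend $\sigma_k$ by linear interpolation. Then $|\sigma_k(s)-s|\le\varepsilon_k$ for all $s$, and $\sigma_k(I_{k+1})$ misses $I_k$.

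Let $\Gamma_k(x)$ arise from $x$ by replacing $x_k$ with $k(\sigma_k(x_0)-x_0)$ and $x_{k+1}$ with $0$. If $\Gamma_k(x)$ belonged to $F$, we would have both $x_0\in I_{k+1}$ and $\sigma_k(x_0)\in I_k$. Thus $\Gamma_k$ maps $X$ continuously into $X\setminus F$. Moreover,

$$\|\Gamma_k(x)-x\|\le|x_k|+|x_{k+1}|+k\varepsilon_k\to0$$

uniformly on compact sets. Hence $F$ is a Z-set.

Nevertheless, every description of $F$ with $C=X$ satisfies $-e_0\in\overline{\mathcal M}(0)$. Suppose not, and apply Lemma 5.1 with $v=e_0$. Choose an integer $N\ge8+32L$ with $4\varepsilon_N\le\delta$. Since $F$ has empty interior, there is a trajectory $\gamma$ starting in $B_{\varepsilon_N}(0)\setminus F$. On $J_N:=[0,4\varepsilon_N]$, it satisfies

$$\|\gamma(t)\|\le(1+4L)\varepsilon_N\le\varepsilon_{N-1}/8.$$

So the conditions with $k<N$ in the definition of $F$ hold throughout $J_N$.

For $k\ge N$, the derivative of $s_k:=\gamma_0+\gamma_k/k$ lies in $[\frac12,2L]$. If $J_k\subset J_N$ is a compact interval of length at least $4\varepsilon_k$, then $s_k(J_k)$ contains a component of $I_k$. The preimage of this component is a compact interval $J_{k+1}\subset J_k$ of length at least $\varepsilon_k/(4L)\ge4\varepsilon_{k+1}$. For $t\in\bigcap_kJ_k$, we obtain $\gamma(t)\in F$, a contradiction. ◊

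## 6. Final Remarks

By Theorem 4.2, the multiplier theorem of [5] extends to no nonreflexive space, and (1.1) cannot be dropped in any infinite-dimensional space. For nonempty proper closed subsets of a space with separable dual, we have shown that

$$C^1\text{-negligible}\quad\Longrightarrow\quad\text{hidden by some function}\quad\Longrightarrow\quad\text{Z-set}.$$

The second implication is strict in $\ell^2$, but it becomes an equivalence once homeomorphisms of the space are allowed. We have not determined whether the first implication can be reversed. It also remains open whether Proposition 5.2 extends to systems with an abstract constraint.

## References

[1] R. D. Anderson, *On topological infinite deficiency*, Michigan Math. J., 14 (1967), pp. 365–383.

[2] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim., 26 (2016), pp. 96–110.

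[3] D. Azagra and M. Jiménez-Sevilla, *Rolle's theorem is either false or trivial in infinite-dimensional Banach spaces*, arXiv:math/0002108, 2000.

[4] C. Bessaga and A. Pełczyński, *Selected Topics in Infinite-Dimensional Topology*, PWN, Warsaw, 1975.

[5] E. Börgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM J. Optim., 30 (2020), pp. 2956–2982; arXiv:1912.06531.

[6] J. M. Borwein, J. S. Treiman, and Q. J. Zhu, *Necessary conditions for constrained optimization problems with semicontinuous and continuous data*, Trans. Amer. Math. Soc., 350 (1998), pp. 2409–2429.

[7] K.-C. Chang, *Variational methods for non-differentiable functionals and their applications to partial differential equations*, J. Math. Anal. Appl., 80 (1981), pp. 102–129.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

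[9] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[10] J. Eells and N. H. Kuiper, *Homotopy negligible subsets*, Compositio Math., 21 (1969), pp. 155–161.

[11] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA, 39 (1953), pp. 42–47.

[12] R. C. James, *Weak compactness and reflexivity*, Israel J. Math., 2 (1964), pp. 101–119.

[13] M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, Berlin, 1990.

[14] A. Y. Kruger and P. Mehlitz, *Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness*, arXiv:2110.07268, 2021.

[15] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[16] R. B. Moreira, M. R. C. do Monte, and V. A. de Oliveira, *A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions*, arXiv:2605.29898, 2026.

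[17] S. A. Shkarin, *On Rolle's theorem in infinite-dimensional Banach spaces*, Math. Notes, 51 (1992), pp. 311–317.
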